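\documentclass[envcountsame,runningheads,orivec]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\EXPSPACE}{\ensuremath{\mathbf{EXPSPACE}}}
\newcommand{\PSPACE}{\ensuremath{\mathbf{PSPACE}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\blank}{\square}
\newcommand{\err}{\mathsf{err}}
\newcommand{\cstop}{\mathsf{stop}}

\title{A Short Proof that Inclusion of Level-Synchronized Tree Automata
is EXPSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof that LSTA Inclusion is EXPSPACE-Complete}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Verifying a quantum circuit with level-synchronized tree automata (LSTAs)
ends with a test of language inclusion. Blondin, Khoumsi-Kasmi, P\'erez, and
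Suilen showed that this test is \EXPSPACE-complete, using the hardness of
trace inclusion for 1-safe Petri nets. We give a short, self-contained proof
of their theorem that starts from Turing machines. One automaton is the state
diagram of the machine. The other, given by five rules, guesses a tape cell
and accepts if that cell is ever misread. As in the original result, hardness
holds with one initial state per automaton and singleton choice sets.
\end{abstract}

\section{Introduction}

A quantum state on $n$ qubits can be drawn as a perfect binary tree with its
$2^n$ amplitudes at the leaves. Abdulla et al.~\cite{Abdulla25} introduced
\emph{level-synchronized tree automata (LSTAs)} to describe sets of such
trees. In their approach, a circuit meets its specification when the language
of one LSTA, describing the outputs, is contained in that of another,
describing the postcondition. They placed this inclusion problem in
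\EXPSPACE{} and proved it \PSPACE-hard.

Blondin et al.~\cite{Blondin26} recently proved it \EXPSPACE-hard. Their
argument is the last link in a chain of reductions. It starts from trace
inclusion for labeled 1-safe Petri nets, whose hardness is due to Jategaonkar
and Meyer~\cite{Jategaonkar93,JM96}. That result rests in turn on the theorem
of Mayer and Stockmeyer on regular expressions with interleaving~\cite{MS94}.
The simulation of an exponentially long tape takes place inside these earlier
works.

The classical way to carry out such a simulation is to write a computation as
a list of configurations and to accept the lists that contain an
error~\cite{MS72}; see \cite{HKV02,VK02} for related \EXPSPACE{} lower bounds
on concurrent systems. One must then check the format of the list, the length
of each configuration, the first and last configurations, and the relation
between consecutive ones. In a recent proof of this kind, Delb et
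al.~\cite[Thm.~3.1]{Delb26} tag every cell with its address and give each of
exponentially many checkers one cell to inspect.

\paragraph*{Contributions.}
We give a direct proof of the theorem of Blondin et al.\
(Theorem~\ref{thm:main}), with all of their restrictions on the hard
instances. It uses only textbook complexity theory. Specifically:
\begin{enumerate}
\item Hardness follows by a single reduction from Turing machines, with no
nets, expressions, or tilings in between. We record only what the machine
reads, what it writes, and how it moves. No configuration or address is
written down, so there is just one kind of error to detect: a step reads a
symbol that is not in its cell (Lemmas~\ref{lem:scripts}
and~\ref{lem:checker}).
\item For completeness, we also reprove the upper bound of~\cite{Abdulla25},
by a short reduction to inclusion of exponentially large word automata
(Lemma~\ref{lem:nfa}).
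\end{enumerate}

The ingredients are known, and our contribution is to combine them into a
short proof. From~\cite{Blondin26} we take the encoding of a word by the levels
of a tree, and the idea of running one component in each branch under a common
choice. Viewing a machine as a finite control together with one process per
cell is standard in \PSPACE{} lower bounds for nets~\cite{Esparza98}.
Representing a large number by its small residues is also
classical~\cite{SM73}, and Czerner et al.~\cite{Czerner24} use it to select
cells of an exponential tape.

\section{Preliminaries}

We write $\Z_j$ for the integers modulo $j$, so that $\Z_1=\{0\}$. Hardness
refers to polynomial-time many-one reductions.

\subsection{Perfect binary trees}

A \emph{ranked alphabet} is a finite set $\Sigma=\Sigma_2\uplus\Sigma_0$ of
internal symbols (rank~$2$) and leaf symbols (rank~$0$). A \emph{perfect
binary tree} of height $h\geq0$ is a map $T\colon\{0,1\}^{\leq h}\to\Sigma$
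such that $T(v)\in\Sigma_0$ exactly when $|v|=h$. The children of an internal
node $v$ are $v0$ and $v1$. The nodes of length $i$ form \emph{level}~$i$.

\subsection{Level-synchronized tree automata}

\begin{definition}[\cite{Abdulla25,Blondin26}]
An \emph{LSTA} $\cA=(Q_{\cA},I_{\cA},\Sigma,\Delta_{\cA})$ has a finite set
$Q_{\cA}$ of states, a set $I_{\cA}\subseteq Q_{\cA}$ of initial states, a
ranked alphabet $\Sigma$, and a finite set $\Delta_{\cA}$ of transitions
\[
q\xrightarrow{C}\sigma(q_0,q_1)\quad(\sigma\in\Sigma_2)
\qquad\text{and}\qquad
q\xrightarrow{C}\sigma\quad(\sigma\in\Sigma_0).
\]
Here $q,q_0,q_1\in Q_{\cA}$, and $C\subseteq\mathbb N$ is a finite, explicitly
listed set of \emph{choices}. For each state $q$ and choice $c$, at most one
transition from $q$ has $c\in C$. We call it the \emph{$c$-transition} of $q$.
\end{definition}

Let $K(\cA)$ be the set of choices that occur in $\cA$. We give choices
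descriptive names, which can be replaced by numbers.

An accepting run on a perfect tree places an initial state at the root and
applies a transition at every node, such that the transitions of each level
share a choice. Such a run is determined by its root state and the shared
choices, which gives the following description of the language. For a state
$q$ and a word $\vec c=c_0\cdots c_h$ of choices, \emph{expand $q$ along
$\vec c$} from the top down: the root gets state $q$, and each node of level
$i$ takes its label and the states of its children from the $c_i$-transition
of its own state. If all these transitions exist, and they have rank~$2$ for
$i<h$ and rank~$0$ for $i=h$, the result is a perfect tree
$T_{\cA}(q,\vec c)$. Otherwise, $T_{\cA}(q,\vec c)$ is undefined. Then
\[
\cL(\cA)=\{T_{\cA}(q,\vec c): q\in I_{\cA},\ \vec c\in K(\cA)^+,\
T_{\cA}(q,\vec c)\text{ is defined}\}.
\]
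\emph{Language inclusion} asks, given LSTAs $\cA$ and $\cB$, whether
$\cL(\cA)\subseteq\cL(\cB)$.

\section[Language inclusion is EXPSPACE-complete]
{Language inclusion is \EXPSPACE-complete}

\begin{theorem}[\cite{Blondin26}]
\label{thm:main}
Inclusion between LSTA languages is \EXPSPACE-complete. It remains hard when
each automaton has one initial state, all choice sets are singletons, the
alphabet is fixed and has one leaf symbol, and every accepted tree has a single
label on each level.
\end{theorem}

In the reduction, $\cA$ follows the state diagram of a Turing machine to its
accepting state, without looking at any tape. The automaton $\cB$ watches a
single cell and accepts if the path misreads it. To know when the head is on
that cell, $\cB$ keeps their distance modulo $1,2,\ldots,m$ in separate
branches. We first state what has to be checked, and then build the automata.

\subsection{Turing machines and faulty scripts}

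Fix an \EXPSPACE-complete language and a deterministic machine, with one
two-way infinite tape, that decides it in exponential space. Let $\Gamma$ be
the tape alphabet and $\blank\in\Gamma$ the blank. Given an input, add states
that first write it on the tape and move the head back. In polynomial time,
this yields a deterministic machine $M$ over $\Gamma$ and a number $n\geq1$ in
unary with the following properties. Started in state $q_{\mathrm{in}}$ on a
blank tape, $M$ stays within an interval of $2^n$ cells. It \emph{accepts},
that is, reaches state $q_{\mathrm{acc}}$, exactly when the input belongs to
the language.

An \emph{action} is a triple
$a=(x,y,d)\in\Lambda=\Gamma\times\Gamma\times\{-1,+1\}$, meaning ``read $x$,
write $y$, move by $d$''. The instructions of $M$ are the edges
$q\xrightarrow{a}q'$ of its \emph{state diagram}. A \emph{script} is a word in
$\Lambda^*$. It is \emph{accepting} if it labels a path from $q_{\mathrm{in}}$
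to $q_{\mathrm{acc}}$ in this diagram. The effect of an action on the content
$s\in\Gamma\uplus\{\err\}$ of the cell under the head is
\[
s\cdot(x,y,d)=\begin{cases}y&\text{if }s=x,\\ \err&\text{otherwise.}\end{cases}
\]
In particular, $\err\cdot a=\err$ for every action $a$.

Put $m=2n+1$ and $G=\Z_1\times\Z_2\times\cdots\times\Z_m$. We name cells by
elements of $G$, giving position $h\in\Z$ the name
$\overline h=(h\bmod1,\ldots,h\bmod m)$. In a script $a_1\cdots a_k$ with moves
$d_1,\ldots,d_k$, step $t$ \emph{visits} the cell
$\overline{d_1+\cdots+d_{t-1}}$. The script is \emph{faulty at $\vec z\in G$} if
the actions of the steps that visit $\vec z$, applied in order to $\blank$, give
$\err$. It is \emph{faulty} if it is faulty at some $\vec z\in G$.

\begin{lemma}
\label{lem:scripts}
$M$ accepts if and only if some accepting script is not faulty.
\end{lemma}
\begin{proof}
Two positions have the same name exactly when they are congruent modulo
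$N=\operatorname{lcm}(1,\ldots,m)$. The cells that can be visited thus form a
circular tape of length $N$. A script is not faulty exactly when each step
reads the symbol written at the previous visit to its cell, or $\blank$ if
there was none. Hence the accepting scripts that are not faulty are precisely
the action sequences of accepting computations of $M$ on the initially blank
circular tape.

We have $N\geq4^n$ by a classical argument of Gelfond and Shnirelman
(see also Nair~\cite{Nair82}): the number
\[
\int_0^1\xi^n(1-\xi)^n\,d\xi=\sum_{i=0}^n\binom ni\frac{(-1)^i}{n+i+1}
\]
lies in $(0,4^{-n}]$ by the left side, and is an integer multiple of $1/N$ by
the right side. So no two positions used by $M$ on the infinite tape have the
same name, and $M$ performs the same steps on both tapes.\qed
\end{proof}

\subsection{Reduction and proof}

\paragraph{Scripts as trees.}
Let $\Sigma_2=\Lambda\uplus\{\diamond\}$ and $\Sigma_0=\{\bot\}$. For a script
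$w$, let $E(w)$ be the perfect tree with one label per level whose levels,
read from the root, spell $\diamond^m\,w\,\bot$. All choice sets below are
singletons, and we omit their braces. We abbreviate $\sigma(q,q)$ to
$\sigma[q]$.

\paragraph{The control automaton.}
The LSTA $\cA$ has the states of $M$ and fresh states $v_1,\ldots,v_m$, of which
$v_m$ is initial. With $v_0=q_{\mathrm{in}}$, its transitions are
\[
v_j\xrightarrow{0}\diamond[v_{j-1}],\qquad
q\xrightarrow{a}a[q'],\qquad
q_{\mathrm{acc}}\xrightarrow{\cstop}\bot,
\]
for $1\leq j\leq m$ and every edge $q\xrightarrow{a}q'$ of $M$. As $M$ is
deterministic, each state has at most one transition per choice. All nodes of
a level carry the same state, so
\begin{equation}
\cL(\cA)=\{E(w): w\text{ is an accepting script}\}.
\label{eq:control}
\end{equation}

\paragraph{The cell checker.}
The LSTA $\cB$ has states $u_1,\ldots,u_m$, of which $u_m$ is initial, and
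states $(j,r,s)$ with $1\leq j\leq m$, $r\in\Z_j$, and
$s\in\Gamma\cup\{\err\}$. Such a triple says that the watched cell contains $s$
and lies $r$ positions to the right of the head, modulo $j$. Put
$u_0=(1,0,\blank)$. For all $j,r,s$ as above, all $g,i\in\{1,\ldots,m\}$, and
all actions $a=(x,y,d)$, the transitions are
\begin{align}
u_j&\xrightarrow{\ g\ }\diamond\bigl(u_{j-1},\,(j,\,g\bmod j,\,\blank)\bigr),
  \tag{guess}\label{r:guess}\\
(j,r,s)&\xrightarrow{\ g\ }\diamond[(j,r,s)],
  \tag{wait}\label{r:wait}\\
(j,0,s)&\xrightarrow{(a,0)}a[(j,\,-d,\,s\cdot a)],
  \tag{hit}\label{r:hit}\\
(j,r,s)&\xrightarrow{(a,i)}a[(j,\,r-d,\,s)]
  \qquad\text{unless $j=i$ and $r=0$},
  \tag{miss}\label{r:miss}\\
(j,r,\err)&\xrightarrow{\cstop}\bot.
  \tag{end}\label{r:end}
\end{align}
Second coordinates are computed in $\Z_j$. The choice $(a,0)$ claims that the
head is on the watched cell. The choice $(a,i)$ claims that it is not, and
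names the modulus $i$ as a witness. Each state has at most one transition per
choice. There are $O(m^2)$ states and $O(m)$ choices, so $\cB$ has $O(m^3)$
transitions.

\begin{lemma}
\label{lem:checker}
For every script $w$, we have $E(w)\in\cL(\cB)$ if and only if $w$ is faulty.
\end{lemma}
\begin{proof}
Each choice determines the label of its level. An expansion of $u_m$ therefore
yields $E(w)$ exactly when its choices have the labels $\diamond^m\,w\,\bot$ and
each choice is \emph{available}, meaning that every state on its level has a
transition for it. We follow the set of states on each level. Write
\[
S(\vec r,s)=\{(j,r_j,s):1\leq j\leq m\}\qquad\text{for }\vec r\in G.
\]

On the first $m$ levels, every choice $g$ is available by \eqref{r:guess} and
\eqref{r:wait}, and the one made at $u_j$ sets the $j$th residue. So the
possible sets on level $m$ are exactly the sets $S(\vec z,\blank)$ with
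$\vec z\in G$.

Now take a level with set $S(\vec r,s)$ that must be labeled $a=(x,y,d)$. By
\eqref{r:hit}, the choice $(a,0)$ is available exactly when
$\vec r=\overline0$. By \eqref{r:miss}, a choice $(a,i)$ with $i\geq1$ is
available exactly when $r_i\neq0$. Thus some choice is always available, and
every available choice leads to the same set:
\[
S(\vec r-\overline d,\ s\cdot a)\quad\text{if }\vec r=\overline0,
\qquad\qquad
S(\vec r-\overline d,\ s)\quad\text{otherwise.}
\]

Starting from $S(\vec z,\blank)$, the vector before step $t$ of $w$ is therefore
$\vec z-\overline{d_1+\cdots+d_{t-1}}$, which is $\overline0$ exactly when step
$t$ visits $\vec z$. So $s$ is updated by precisely the steps that visit
$\vec z$, and its last value is $\err$ exactly when $w$ is faulty at $\vec z$. By
\eqref{r:end}, this is the condition for $\cstop$ to be available on the last
level.\qed
\end{proof}

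\paragraph{From trees to words.}
For the upper bound, we refer to a tree by a word of choices that produces it.
Given arbitrary LSTAs $\cA$ and $\cC$ and a state $p\in Q_{\cA}$, let
\[
W_p(\cC)=\{\vec c\in K(\cA)^+:
T_{\cA}(p,\vec c)\text{ is defined and belongs to }\cL(\cC)\}.
\]

\begin{lemma}
\label{lem:nfa}
A nondeterministic finite automaton (NFA) for $W_p(\cC)$ can be constructed in
exponential time.
\end{lemma}
\begin{proof}
The states are the sets $R\subseteq Q_{\cA}\times Q_{\cC}$. The sets
$\{(p,q)\}$ with $q\in I_{\cC}$ are initial, and only $\emptyset$ is final.
There is an edge $R\xrightarrow{c}R'$ if $R\neq\emptyset$ and, for some
\emph{witness} $e\in K(\cC)$, the following hold:
\begin{itemize}
\item for each $(p',q')\in R$, the $c$-transition of $p'$ and the
$e$-transition of $q'$ exist and carry the same symbol;
\item all these symbols have the same rank;
\item $R'$ consists of the pairs of left children and the pairs of right
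children of these pairs of transitions (so $R'=\emptyset$ exactly when the rank
is~$0$).
\end{itemize}
Consider a path from $\{(p,q)\}$ that reads $\vec c$ with witnesses $\vec e$. By
induction, its state after $i$ letters is the set of pairs of states placed on
the nodes of level $i$ by expanding $p$ along $\vec c$ and $q$ along $\vec e$.
The conditions on the next edge say that both expansions can label this level,
with symbols of one rank, and that they label it alike. So a path with these
letters and witnesses exists and ends in $\emptyset$ exactly when
$T_{\cA}(p,\vec c)$ and $T_{\cC}(q,\vec e)$ are both defined and equal.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
For hardness, take the control automaton $\cA$ and the cell checker $\cB$. By
\eqref{eq:control} and Lemmas~\ref{lem:checker} and~\ref{lem:scripts},
\[
\cL(\cA)\subseteq\cL(\cB)
\iff\text{every accepting script is faulty}
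\iff M\text{ does not accept}.
\]
Both automata are built in polynomial time, and \EXPSPACE{} is closed under
complement. Each automaton has one initial state and singleton choice sets.
The alphabet depends only on the fixed set $\Gamma$, and $\bot$ is its only
leaf symbol. Accepted trees have one label per level, since each choice
determines a label.

For membership, let $\cA$ and $\cB$ be arbitrary. For $p\in I_{\cA}$, the set
$W_p(\cA)$ consists of all $\vec c$ for which $T_{\cA}(p,\vec c)$ is defined.
Hence
\[
\cL(\cA)\subseteq\cL(\cB)
\iff W_p(\cA)\subseteq W_p(\cB)\text{ for every }p\in I_{\cA}.
\]
To refute the right side, guess $p$, build the two NFAs of
Lemma~\ref{lem:nfa}, and guess a separating word letter by letter, storing only
the set of reachable states of each NFA. This uses exponential space, and
Savitch's theorem~\cite{Savitch70} removes the nondeterminism at the cost of
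squaring the space.\qed
\end{proof}

\section{Discussion and future work}

The reduction separates the program from its memory. The instructions and the
input appear only in $\cA$, which is a deterministic word automaton written as
an LSTA. The checker $\cB$ depends only on $n$. Inclusion is thus already hard
against one fixed family of postconditions, and the exponential tape comes
from a single feature of the model: a shared choice can test whether residues
stored in different branches are all zero.

\paragraph{Open questions.}
Blondin et al.~\cite{Blondin26} point out a remaining gap between \PSPACE{} and
\EXPSPACE{} for functional inclusion of synchronized weighted tree automata,
where the two automata are compared on the same choices. Our reduction does
not settle that question, because $\cB$ must select its cell by choices that
$\cA$ does not see.

\begin{thebibliography}{99}

\bibitem{Abdulla25}
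Abdulla, P.A., Chen, Y.-G., Chen, Y.-F., Hol\'ik, L., Leng\'al, O., Lin, J.-A.,
Lo, F.-Y., Tsai, W.-L.: Verifying quantum circuits with level-synchronized tree
automata. Proc. ACM Program. Lang. \textbf{9}(POPL) (2025). arXiv:2410.18540

\bibitem{Blondin26}
Blondin, M., Khoumsi-Kasmi, S.C., P\'erez, G.A., Suilen, M.: On the complexity
of level-synchronized tree automata for quantum circuit verification.
arXiv:2610.25138 (2026)

\bibitem{Czerner24}
Czerner, P., Esparza, J., Krasotin, V., Welzel-Mohr, C.: Computing inductive
invariants of regular abstraction frameworks. arXiv:2404.10752 (2024)

\bibitem{Delb26}
Delb, A., Orlikowski, {\L}., Sinclair-Banks, H., Spenner, D.A.,
W\c{e}grzycki, K.: DFA primality is EXPSPACE-complete. arXiv:2612.06284 (2026)

\bibitem{Esparza98}
Esparza, J.: Decidability and complexity of Petri net problems -- an
introduction. In: Lectures on Petri Nets I. LNCS, vol.~1491, pp.~374--428.
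Springer (1998)

\bibitem{HKV02}
Harel, D., Kupferman, O., Vardi, M.Y.: On the complexity of verifying
concurrent transition systems. Inf. Comput. \textbf{173}, 143--161 (2002)

\bibitem{Jategaonkar93}
Jategaonkar, L.: Observing ``True'' Concurrency. Ph.D. thesis, MIT (1993)

\bibitem{JM96}
Jategaonkar, L., Meyer, A.R.: Deciding true concurrency equivalences on safe,
finite nets. Theor. Comput. Sci. \textbf{154}(1), 107--143 (1996)

\bibitem{MS94}
Mayer, A.J., Stockmeyer, L.J.: The complexity of word problems -- this time
with interleaving. Inf. Comput. \textbf{115}(2), 293--311 (1994)

\bibitem{MS72}
Meyer, A.R., Stockmeyer, L.J.: The equivalence problem for regular expressions
with squaring requires exponential space. In: SWAT, pp.~125--129 (1972)

\bibitem{Nair82}
Nair, M.: On Chebyshev-type inequalities for primes. Amer. Math. Monthly
\textbf{89}(2), 126--129 (1982)

\bibitem{Savitch70}
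Savitch, W.J.: Relationships between nondeterministic and deterministic tape
complexities. J. Comput. Syst. Sci. \textbf{4}(2), 177--192 (1970)

\bibitem{SM73}
Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. In:
STOC, pp.~1--9 (1973)

\bibitem{VK02}
Valmari, A., Kervinen, A.: Alphabet-based synchronisation is exponentially
cheaper. In: CONCUR. LNCS, vol.~2421. Springer (2002)

\end{thebibliography}
\end{document}
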